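# Analysis of minima for geodesic and chordal cost for the complete $n$-pose SLAM problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Zhao, Zhao and Huang proved that, for three planar poses with perfect measurements, geodesic cost has at least two suboptimal local minima and chordal cost has none. We treat $n$ poses, each of which measures all later ones. Let $D$ be the normalized diameter of the map. If $D^2\le n-C\sqrt n$, geodesic cost has at least $2^{n-o(n)}$ suboptimal local minima, whatever the positions. The exponent is sharp. The range is also sharp: for every even $n$, some map with $D^2\le n+C$ has no suboptimal local minimum. Chordal cost, in contrast, has a unique local minimum for every $n$, every map and every dimension.

*Keywords:* pose-graph SLAM, local minima, convergence analysis

## I. Introduction

In pose-graph Simultaneous Localization and Mapping (SLAM), a robot's trajectory is estimated by fitting poses to relative measurements. The resulting least-squares problem is nonconvex, so an iterative solver may stop at a suboptimal local minimum. Whether such minima exist depends on how orientation error is measured.

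One choice is geodesic distance, which in 2D is the wrapped angle difference. For orientations alone, the problem splits into regions indexed by integer winding vectors [3], [4]. The local minima of its 3D analogue are studied in [5].

The other choice is chordal distance. It admits relaxations that are exact at low noise [6] and, for rotations alone, higher-dimensional relaxations without suboptimal local minima [7]. For planar pose graphs with bounded noise, Ding et al. [8] prove that the local minimum is unique within a sublevel set. Uniqueness on the whole unrelaxed domain is known for several problems without positions. These include complete graphs on $SO(d)$ [9] and threshold graphs on the circle [10]; see [11] for related work on weighted graphs.

For problems with positions, the two costs have been compared on very small instances [1], [2]. The closest work is Kong et al. [1], who consider three poses with one measurement per pair. They prove that with perfect measurements, geodesic cost always has at least two suboptimal local minima [1, Theorem 1], while chordal cost has none [1, Theorem 2]. They leave the $n$-pose and 3D cases open.

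We keep one measurement per pair and let $n$ be arbitrary. A single long loop would not separate the two costs, since even the angular chordal cost has suboptimal minima there [9]. Our contributions are:

- We raise the number of suboptimal geodesic minima from two to $2^{n-o(n)}$, for every map with $D^2\le n-C\sqrt n$ (Theorem 1).
- We show that the range and the exponent are asymptotically optimal. We also show that three is the only number of poses for which every map has a suboptimal minimum (Theorems 2 and 3).
- We extend uniqueness for chordal cost to all $n$ and all dimensions, with no condition on the map (Theorem 4).

Section II defines and reduces the problem. Sections III and IV treat geodesic and chordal cost. Section V gives examples and Section VI concludes. The longer proofs are in the appendix.

## II. Two formulations of the complete $n$-pose problem

### A. Notation and conventions

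The function $\operatorname{wrap}$ reduces an angle to $[-\pi,\pi)$. A vector is *balanced* if its entries sum to zero. A *second-order critical point* has zero gradient and positive semidefinite Hessian. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### B. The $n$-pose problem

Let $n\ge3$. Pose $i\in\{1,\dots,n\}$ has position $p_i\in\mathbb R^d$ and orientation $R_i\in SO(d)$, with ground truth $(q_i,R_i^\star)$. We call $(q_1,\dots,q_n)$ the *map*. For every $i<j$ there is a perfect measurement
$$p_{ij}=R_i^{\star\top}(q_j-q_i),\qquad R_{ij}=R_i^{\star\top}R_j^\star .$$

Covariances are spherical, with variance $\sigma_p^2$ for positions and $\sigma_\phi^2$ for orientations. Measuring length in units of $\sigma_p/\sigma_\phi$ and rescaling the cost makes both variances equal to one. In these units, let $D=\max_{i,j}|q_i-q_j|$.

The position cost is $F_p=\sum_{i<j}|p_{ij}-R_i^\top(p_j-p_i)|^2$. The geodesic cost (for $d=2$, with angles $\phi_i,\phi_{ij}$) and the chordal cost are
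$$F=F_p+\sum_{i<j}\operatorname{wrap}(\phi_{ij}-\phi_j+\phi_i)^2,\qquad G=F_p+\tfrac12\sum_{i<j}\|R_iR_{ij}-R_j\|_F^2 .$$
For $n=3$ and $d=2$ these are the costs in [1]. Both are invariant under a common rigid motion of the poses. Minima and Hessians are understood modulo this motion, or equivalently with pose 1 fixed. Both costs vanish only at the ground truth.

### C. Dimensionality reduction via triangles

Let $U_i=R_iR_i^{\star\top}$ be the orientation error of pose $i$.

**Lemma 1.** *In every dimension,*
$$\min_{p_1,\dots,p_n}F_p=\frac1n\sum_{i<j<k}|(U_i-U_j)(q_k-q_j)|^2 .$$

*Proof.* We use the Hodge decomposition on the complete graph (cf. [12]). For $i<j$ let $e_{ij}=U_i(q_j-q_i)-(p_j-p_i)$, and set $e_{ji}=-e_{ij}$, $e_{ii}=0$. Then $F_p=\sum_{i<j}|e_{ij}|^2$.

At the optimal positions, $\sum_je_{ij}=0$ for each $i$. The cross terms in $\sum_{i,j,k}|e_{ij}+e_{jk}+e_{ki}|^2$ therefore cancel, which gives
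$$\sum_{i<j<k}|e_{ij}+e_{jk}+e_{ki}|^2=nF_p .$$
For $i<j<k$, the vector in this sum is $(U_j-U_i)(q_k-q_j)$. ∎

In the plane, let $\theta_i$ be the angle of $U_i$. Eliminating the positions turns $F$ into
$$f(\theta)=\sum_{i<j}\Big[\operatorname{wrap}(\theta_j-\theta_i)^2+2a_j\big(1-\cos(\theta_j-\theta_i)\big)\Big],\qquad a_j=\frac1n\sum_{k>j}|q_k-q_j|^2. \tag{1}$$
Note that $a_n=0$. The weight $a_1$ does not occur in $f$, and we redefine it as $a_1=a_2$. We write $a_{ij}=a_{\max(i,j)}$.

With pose 1 fixed, the optimal positions are smooth functions of the orientations. The difference $F-f$ is a positive definite quadratic form in the deviation from these positions. Hence the local minima of $F$ and $f$ correspond one-to-one, and the correspondence preserves positive definiteness of the Hessian.

## III. Analyzing local minima of geodesic cost

### A. Representing candidate minima by sign vectors

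We look for minima in which the last one or two poses face backwards. Suppose $\delta:=1-D^2/n>0$. Then
$$a_j\le(1-\delta)(n-1)\ \text{ for all }j,\qquad a_{n-1}\le1-\delta. \tag{2}$$

Choose $r\in\{1,2\}$ so that $m=n-r$ is even. For $j\le m$, put $\theta_j=x_j$ and $c_j=a_j$. For $j>m$, put $\theta_j=\pi+x_j$ and $c_j=-a_j$. Write $c_{ij}=c_{\max(i,j)}$.

Take a balanced $s\in\{\pm1\}^m$, padded with zeros to length $n$, and define the open region
$$\mathcal R_s=\{x:\ |x_j|<\pi/4\text{ for all }j,\quad s_i(x_i-x_j)>0\text{ for all }i\le m<j\}.$$
Finally, with $\psi(u)=u-\sin u$, define
$$(Mx)_j=nx_j+\sum_ic_{ij}(x_j-x_i),\qquad y_j(x)=\sum_ic_{ij}\,\psi(x_j-x_i).$$

**Lemma 2.** *A balanced $x\in\mathcal R_s$ satisfying*
$$Mx=\pi rs+y(x) \tag{3}$$
*is a suboptimal local minimum of $f$ with positive definite Hessian. Different $s$ give different minima.*

*Proof.* On $\mathcal R_s$ we have $|\operatorname{wrap}(\theta_j-\theta_i)|=\pi-s_i(x_i-x_j)$ for $i\le m<j$. Since $s$ is balanced and $a_n=0$,
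$$f=\text{const}-2\pi r\,s^\top x+\sum_{i<j}\big[(x_i-x_j)^2+2c_j(1-\cos(x_i-x_j))\big].$$
For balanced $x$, equation (3) says that the gradient vanishes. The Hessian form is
$$2\sum_{i<j}\big(1+c_j\cos(x_i-x_j)\big)(u_i-u_j)^2 .$$
Its coefficients are positive, because the cosines are positive and $c_j>-1$. Also $f>0$ on $\mathcal R_s$. Lastly, $s_i$ is the sign of $\operatorname{wrap}(\theta_n-\theta_i)$, so the minimum determines $s$. ∎

The difficulty is that the solution of (3) need not lie in $\mathcal R_s$. The position terms can pull a pose across the wrap boundary. The next lemma supplies many sign vectors for which the linearized solution has the correct signs.

**Lemma 3.** *Let $n$ be sufficiently large and $\delta\ge2/\sqrt n$. There are at least $2^{n-O(n^{7/8}\log n)}$ balanced sign vectors $s$ such that*
$$\delta/2\le s_j\lambda_j(M^{-1}s)_j\le4\quad(j\le m),\qquad (M^{-1}s)_j=0\quad(j>m),$$
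*where $\lambda_j=n+jc_j+\sum_{l>j}c_l$.*

### B. Main result: Exponentially many local minima of $F$

**Theorem 1.** *There are absolute constants $C_1,C_2$ such that, for every planar map with $D^2\le n-C_1\sqrt n$, the geodesic cost has at least*
$$2^{\,n-C_2n^{7/8}\log n}$$
*suboptimal local minima, each with positive definite Hessian.*

**Remark 1.** These minima lie where $F$ is smooth. Each therefore attracts an open set under gradient flow and persists under sufficiently small measurement noise.

The three-pose theorem of [1] needs no bound on $D$. For more poses, a bound is unavoidable.

**Theorem 2.** *There is an absolute constant $C_3$ with the following property. For every $n\ge4$, some planar map with distinct positions has no suboptimal local minimum of $F$, and satisfies*
$$D^2\le n+C_3\quad(n\text{ even}),\qquad D^2\le C_3n\quad(n\text{ odd}).$$

Thus the infimum of $D^2$ over maps without suboptimal minima is $n+O(\sqrt n)$ for even $n$, and is of order $n$ for large odd $n$. The count in Theorem 1 is also optimal, up to the lower-order term in the exponent.

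**Theorem 3.** *Fix $c\in(0,1)$. For all large $n$, there is a planar map with $D^2\le cn$ on which $F$ has at most $2^nn^{O(1)}$ local minima. The implied constant depends only on $c$.*

So for each fixed $c\in(0,1)$, the least number of local minima among maps with $D^2\le cn$ is $2^{n+o(n)}$.

## IV. Analyzing minima of chordal cost

Let $X_i\in SE(d)$ be the rigid motion $X_iq=U_i(q-q_i)+p_i$, which carries the true pose to its estimate. The position residual of the pair $i<j$ has norm $|X_iq_j-X_jq_j|$. Hence
$$G=\sum_{i<j}E_j(X_i,X_j),\qquad E_j(X,Y)=|Xq_j-Yq_j|^2+\tfrac12\|U_X-U_Y\|_F^2, \tag{4}$$
where $U_X$ is the rotation part of $X$. The function $E_j$ is symmetric, vanishes only when $X=Y$, and does not depend on the observing pose $i$.

### A. Main result: Unique local minimum of $G$

**Theorem 4.** *For every $n\ge3$, every $d\ge2$ and every map, the ground truth is the only second-order critical point of $G$. If the measurements are sufficiently close to perfect, then $G$ still has exactly one second-order critical point, namely its global minimum. The admissible noise may depend on $n$, $d$ and the map.*

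**Remark 2.** For $D=0$ with perfect measurements, uniqueness of the local minimum is due to Sarlette and Sepulchre [9]. Our proof merges poses that have the same neighbours, as Wu and Brandes [10] do for oscillators. By Lemma 1, the planar chordal cost reduces to an oscillator energy with weights $1+a_{\max(i,j)}$, which is close to the settings of [10], [11]. In the plane, what we add is this reduction. For $d\ge3$ the reduced weights are matrices, and we argue directly on $SE(d)$.

## V. Examples and discussion

**Small problems.** Theorem 1 applies only to large $n$, but Lemma 2 also gives explicit counts. If $n\ge5$ is odd and $D^2\le2$, then $F$ has at least $\binom{n-1}{(n-1)/2}$ suboptimal local minima.

To prove this, fix a balanced $s$ and minimize
$$n|x|^2-2\pi s^\top x+\sum_{i<j<n}2a_j(1-\cos(x_i-x_j))$$
over $[-\pi/n,\pi/n]^{n-1}$. The $j$th partial derivative is nonnegative at $x_j=\pi/n$ and nonpositive at $x_j=-\pi/n$. A minimizer therefore satisfies
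$$nx_j+\sum_{i<n}a_{ij}\sin(x_j-x_i)=\pi s_j .$$
Summing shows that $x$ is balanced. If $s_j=1$ and $x_j\le0$, then
$$\pi\le2\sum_i\max(-x_i,0)=\sum_i|x_i|<\pi,$$
which is impossible. The case $s_j=-1$ is symmetric. So $(x,0)$ lies in $\mathcal R_s$ and solves (3).

**Three poses in 3D.** Define geodesic cost using the rotation angle of $U_i^\top U_j$. Let $U_1,U_2,U_3$ be rotations by $0,\pm2\pi/3,\pm4\pi/3$ about an axis parallel to $q_3-q_2$. By Lemma 1, the optimal position cost is zero. Every nearby triple spans a noncontractible geodesic triangle in $SO(3)$, so its perimeter is at least $2\pi$. Its squared sides then sum to at least $4\pi^2/3$, with equality at the given triple. Hence every three-pose map in 3D also has two suboptimal local minima.

**Direction of measurements.** Theorem 4 uses the fact that earlier poses measure later ones. Suppose instead that the measured pairs are $(1,2),(2,3),(3,1)$, on a counterclockwise equilateral triangle of side $D$. With $z_j=e^{\mathrm i\theta_j}$ and $\omega=e^{2\pi\mathrm i/3}$, the argument of Lemma 1 reduces the chordal cost to
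$$\tfrac{D^2}{3}|z_1+\omega z_2+\omega^2z_3|^2+9-|z_1+z_2+z_3|^2 .$$
At $z_j=\omega^{j-1}e^{\mathrm iu_j}$ this equals $9+(D^2/3-1)|u_1+\omega u_2+\omega^2u_3|^2+O(|u|^3)$ for fixed $D$. There is therefore a suboptimal local minimum when $D^2>3$.

## VI. Conclusion

On complete pose graphs, the difference between the two costs found in [1] becomes exponential in the number of poses. Geodesic cost has at least $2^{n-o(n)}$ suboptimal minima up to an asymptotically sharp diameter threshold. Chordal cost has none, in any dimension.

We have not determined the threshold constant for odd $n$, an explicit noise tolerance, or the geodesic count for $n$ poses in 3D. Our results also do not cover sparse graphs.

## Appendix

Until the end of the proof of Theorem 1, we use the notation of Section III-A. Put $B_k=n+\sum_{l>k}c_l$. By (2),
$$n-1\le B_m\le\dots\le B_0\le n^2,\qquad B_k\le\lambda_k\le n^2\quad(1\le k\le m).$$
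Also $\lambda_n=n$, and if $r=2$ then $\lambda_{n-1}=n-(n-1)a_{n-1}\ge\delta n$. Since $\lambda_k-\lambda_{k+1}=k(c_k-c_{k+1})$, we can define
$$w_k=\frac1k\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big)=\frac{c_k-c_{k+1}}{\lambda_k\lambda_{k+1}} .$$

**Proposition 1.** *$M$ is invertible on balanced vectors. For balanced $y$, with $Y_k=y_1+\dots+y_k$ and $\bar y_k=Y_k/k$,*
$$(M^{-1}y)_j=\frac{y_j-\bar y_j}{\lambda_j}-\sum_{k>j}\frac{y_k-\bar y_{k-1}}{k\lambda_k}=\frac{y_j}{\lambda_j}+\sum_{k=j}^{n-1}Y_kw_k. \tag{5}$$
*For $j\le k\le m$ we have $\lambda_j\le2k\lambda_k$. For $j\le k<m$,*
$$\lambda_j|w_k|\le\frac{\max(a_j,\dots,a_{k+1})}{\min(\lambda_k,\lambda_{k+1})}\le1-\delta. \tag{6}$$

*Proof.* For $2\le k\le n$, let $v_k=(-1,\dots,-1,k-1,0,\dots,0)$, with $k-1$ in position $k$. These Helmert vectors are familiar as Laplacian eigenvectors of threshold graphs (cf. [13]). They form an orthogonal basis of the balanced vectors, and substitution gives $Mv_k=\lambda_kv_k$.

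The coefficient of $v_k$ in $y$ is $\bar y_k-\bar y_{k-1}=(y_k-\bar y_{k-1})/k$. This gives the first formula in (5). Summation by parts, using $\bar y_n=0$, gives the second.

For $j\le k\le m$, let $H=ja_j+\sum_{j<l\le k}a_l$. Then $\lambda_j-\lambda_k=H-ka_k\le k(n-1)$, so $\lambda_j\le2k\lambda_k$. If $k<m$, we also have $\lambda_j-\lambda_{k+1}=H-ka_{k+1}$.

Let $A$ and $\lambda$ be the numerator and denominator in (6). Since $H\le kA$, we get $\lambda_j\le\lambda+kA$. With $u=|a_k-a_{k+1}|\le A$,
$$|w_k|=\frac{u}{\lambda(\lambda+ku)}\le\frac{A}{\lambda(\lambda+kA)} .$$
This proves the first inequality in (6). The second follows from (2). ∎

**Proposition 2.** *Let $L\ge2$ be even and let $b_1,\dots,b_{L-1}$ be real. For balanced $s\in\{\pm1\}^L$ with partial sums $S_k$, put $W(s)=\sum_kS_kb_k$. At least $2^L/(2L^3)$ such vectors satisfy $0\le W(s)\le\max_k|b_k|$. The same holds for $-W$.*

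*Proof.* Put $\tau=\max_k|b_k|$, and let $\rho$ be the fraction of balanced sign vectors with $|W|\le\tau$. Choose $s$ uniformly, and apply an independent uniform permutation to obtain $s'$. Then $s$ and $s'$ are independent and uniform. Since $W(-s)=-W(s)$, we have $W(s)W(s')\le0$ with probability at least $1/2$.

For each permutation, fix a decomposition into at most $\binom L2$ adjacent swaps. A swap changes $W$ by at most $2\tau$. So whenever $W(s)W(s')\le0$, some vector on the path from $s$ to $s'$ has $|W|\le\tau$.

Given the permutation, every vector on the path is uniform. A union bound gives $\rho\,(\binom L2+1)\ge1/2$, so $\rho\ge L^{-2}$. Now use $\binom L{L/2}\ge2^L/L$ and the symmetry $s\mapsto-s$. ∎

**Proof of Lemma 3.** Let $L$ be the largest even integer not exceeding $n^{1/8}$. Divide $\{1,\dots,m\}$ into consecutive blocks of length $L$ and a shorter remainder, which has even length.

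Call a block $(u,v]$ of length $L$ *regular* if $B_u\le(1+n^{-3/4})B_v$. Since $B_0/B_m\le2n$, only $O(n^{3/4}\log n)$ blocks are irregular. Subdivide these and the remainder into consecutive pairs, which we also treat as blocks. The regular blocks cover $n-O(n^{7/8}\log n)$ indices.

We choose $s$ to be balanced on each block, so that its partial sums $S_k$ vanish at block endpoints. Work from right to left. On reaching the block $(u,v]$, the tail
$$T_v=\sum_{v<k<m}S_kw_k$$
is already determined. Use Proposition 2 to choose signs on the block so that $\sum_{u<k<v}S_kw_k$ has sign weakly opposite to $T_v$ and modulus at most $\max_{u<k<v}|w_k|$.

By induction, $|T_v|\le\max_{v<k<m}|w_k|$ at each block endpoint, with $T_m=0$. Hence (6) gives
$$\lambda_j|T_v|\le1-\delta\qquad(j\le v). \tag{7}$$
Each regular block offers at least $2^L/(2L^3)$ choices, and each pair offers at least one. This yields $2^{n-O(n^{7/8}\log n)}$ vectors.

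By (5), $(M^{-1}s)_j=0$ for $j>m$. For $j$ in the block $(u,v]$,
$$(M^{-1}s)_j=\frac{s_j}{\lambda_j}+\sum_{j\le k<v}S_kw_k+T_v .$$
We check the required bounds in three cases.

1. *The block is regular.* For $l\in(u,v]$ we have $a_l\le B_u-B_v\le n^{-3/4}B_v$ and $\lambda_l\ge B_v$. By (6), the middle sum times $\lambda_j$ has modulus at most $L^2n^{-3/4}\le n^{-1/2}\le\delta/2$. Now apply (7).
2. *The block is a pair and $j=v$.* The middle sum is empty, and (7) suffices.
3. *The block is a pair and $j=v-1$.* Then $(M^{-1}s)_j=s_j/\mu+T_v$, where
$$\frac1\mu=\frac1{\lambda_j}+w_j=\frac{1-1/j}{\lambda_j}+\frac{1/j}{\lambda_{j+1}} .$$
Since $\mu$ lies between $\lambda_j$ and $\lambda_{j+1}$, (7) gives $\delta\le s_j\mu(M^{-1}s)_j\le2$. By (6), $\lambda_j/\mu\le2$. For $j\ge2$ the display gives $\lambda_j/\mu\ge1/2$. For $j=1$ we have $\lambda_1=\mu$, because $a_1=a_2$. ∎

**Proof of Theorem 1.** The hypothesis gives $\delta\ge C_1/\sqrt n$ and $n\ge C_1^2$. By choosing $C_1$ large, we may therefore assume that $n$ is large. Take $s$ from Lemma 3, and consider the compact convex set
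$$K=\{x\text{ balanced}:\ |x_j|\le30/\lambda_j\ (j\le m),\quad|x_j|\le n^{-2}\ (j>m)\}.$$

Let $x\in K$, so that every $x_j$ is $O(1/n)$. The vector $y=y(x)$ is balanced. The sum $\sum_{i\ne j}|c_{ij}|$ is at most $\lambda_j$ for $j\le m$, and at most $n$ for $j>m$. Since $|\psi(u)|\le|u|^3/6$,
$$\|y\|_1\le O(n^{-2})\sum_j|x_j|\sum_{i\ne j}|c_{ij}|=O(1/n).$$

We estimate $e=M^{-1}y$ using the first formula in (5). Since $c_n=0$, we have $y_n=\bar y_{n-1}=0$. Thus $e_n=0$ and the term $k=n$ vanishes.

If $r=2$, then $|c_{n-1}|<1$ gives $y_{n-1}=O(n^{-2})$. Hence
$$e_{n-1}=y_{n-1}/\lambda_{n-1}=O\big(1/(\delta n^3)\big),$$
and the term $k=n-1$ equals $e_{n-1}/(n-2)$. Multiplied by $\lambda_j\le n^2$, this term is $O(1/n)$.

For the remaining terms, use $\lambda_j\le2k\lambda_k$ and $\sum_k|\bar y_k|\le(1+\log n)\|y\|_1$. We obtain
$$\lambda_j|e_j|=O(n^{-1}\log n)\qquad(j\le m).$$

Since $4\pi r<26$, the continuous map $x\mapsto\pi rM^{-1}s+M^{-1}y(x)$ sends $K$ into itself. By Brouwer's theorem it has a fixed point $x$, which solves (3). For $i\le m<j$,
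$$\lambda_is_i(x_i-x_j)\ge\frac{\pi\delta}2-O\Big(\frac{\log n}n\Big)-O\Big(\frac1{\delta n}\Big).$$
This is positive when $C_1$ is large enough. So $x\in\mathcal R_s$, and Lemma 2 completes the proof. ∎

The next two propositions prepare for Theorems 2 and 3.

**Proposition 3.** *Let $n=N+t$ with $N\ge2$ and $t\ge1$, and let $0<\alpha\le\beta$. There is a planar map with distinct positions such that*
$$a_j=\beta\ \ (j\le N),\qquad a_j=\alpha\ \ (N<j<n),\qquad D^2\le\Delta^2:=\max(n\alpha,\,4n\beta/t).$$

*Proof.* Put $q_n$ on the boundary of a closed disc of diameter $\Delta$. We choose the other points in the disc, in decreasing order of index. If the $h=n-j$ later points have centroid $\bar q$, the variance identity gives
$$na_j=h|q_j-\bar q|^2+\frac nh\sum_{k>j}a_k\qquad(j\ge2).$$
The target weights are nonincreasing and $a_n=0$. The target for $a_j$ therefore prescribes a positive distance $\rho=|q_j-\bar q|$.

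For $j\le N$ we have $\rho^2\le n\beta/t$. For $N<j<n$ we have $\rho^2=n\alpha/h^2$. So $\rho\le\Delta/2$, except possibly when $j=n-1$. In that case $\rho\le\Delta$, and a point on the diameter through $q_n$ will do.

A circle of radius at most $\Delta/2$ centred in the disc meets the disc in infinitely many points. So a new point is always available. Finally, $q_1$ can be any unused point. ∎

We next record necessary conditions at a local minimum $\theta$ of $f$. First, no two angles are antipodal (cf. [14] for circular means). Indeed, near $\theta$ the function $f$ is the minimum of finitely many smooth branches that equal $f$ at $\theta$. Each branch then has a local minimum at $\theta$, and so has zero gradient. But two branches that differ only in the wrapping of one antipodal pair have different gradients.

Thus $f$ is smooth near $\theta$, and
$$\sum_i\big[\operatorname{wrap}(\theta_j-\theta_i)+a_{ij}\sin(\theta_j-\theta_i)\big]=0\qquad\text{for all }j, \tag{8}$$
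$$\sum_{i<j}\big(1+a_j\cos(\theta_j-\theta_i)\big)|u_i-u_j|^2\ge0\qquad\text{for all }u\in\mathbb C^n. \tag{9}$$

**Proposition 4.** *Take a map from Proposition 3 with $N\ge n/2$ and $\beta\ge1000\max(\alpha,1)$. After a common rotation, every local minimum has $Z:=\sum_{i\le N}e^{\mathrm i\theta_i}>0$ and $|\theta_j|\le0.02$ for $j\le N$. The smallest interval $J$ containing $\theta_1,\dots,\theta_N$ has length at most $2t(\pi+\alpha)/N$.*

*Proof.* In (9), take $u_i=e^{\mathrm i\theta_i}$ for $i\le N$ and $u_i=0$ otherwise. This adapts a test used in [15]. We have
$$\sum_{i<j\le N}\cos(\theta_j-\theta_i)|u_i-u_j|^2=\sum_{i,j\le N}\big[\cos(\theta_j-\theta_i)-\cos^2(\theta_j-\theta_i)\big]\le|Z|^2-\frac{N^2}2 .$$
Hence $0\le N^2+\beta(|Z|^2-N^2/2)+Nt(1+\alpha)$, which implies $|Z|\ge N/2\ge n/4$. Rotate so that $Z>0$.

For $j\le N$, apply (8), and apply (9) to the $j$th coordinate vector. This gives
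$$\beta Z|\sin\theta_j|\le(\pi+\alpha)n,\qquad\beta Z\cos\theta_j\ge-(1+\alpha)n .$$
So $|\sin\theta_j|\le0.017$ and $\cos\theta_j\ge-0.008$, which forces $|\theta_j|\le0.02$.

At an endpoint $\theta_j$ of $J$, the terms of (8) with $i\le N$ share a sign. Therefore $\sum_{i\le N}|\theta_j-\theta_i|\le t(\pi+\alpha)$. Adding these bounds for the two endpoints proves the last claim. ∎

**Proof of Theorem 2.** We choose a map from Proposition 3 and let $\theta$ be any local minimum.

*Step 1: the map can be chosen so that $\theta_1,\dots,\theta_{n-1}$ lie in an arc of length at most $1$.*

For large even $n$, take $\beta=2000$, $t=8000$ and $\alpha=1+4t/n\le2$. Then $D^2\le n+4t$, and $J$ has length $O(1/n)$. Let $N<j<n$. If the antipode of $\theta_j$ were in $J$, then (9) for the $j$th coordinate vector would give
$$0\le n-1-\alpha N+\alpha t+O(1/n)\le-1+O(1/n),$$
a contradiction. So $\theta_j$ has a representative at distance less than $\pi$ from every point of $J$. If it lies outside $J$, the terms of (8) with $i\le N$ share a sign. Hence $N\operatorname{dist}(\theta_j,J)\le t(\pi+2)$, and the claim follows.

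For the finitely many remaining even $n$, take $t=1$, $\alpha=1$ and $\beta=1000$. Proposition 4 gives the claim, and $C_3$ absorbs the diameter.

For odd $n\ge5$, take $\alpha=1000$ and $\beta=1000\alpha n$. Let $t-1$ be the largest odd integer not exceeding $(n-1)/4$. Then $N\ge3(t-1)$ and $t\ge n/7$, so $D^2=O(n)$.

By Proposition 4, the sum $Y=\sum_{i<n}e^{\mathrm i\theta_i}$ satisfies $\operatorname{Re}Y\ge0.66N$ and $|\operatorname{Im}Y|\le N/3$. Hence $|Y|\ge n/4$ and $|\arg Y|<0.48$. For $N<j<n$, conditions (8) and (9) give
$$\alpha|Y|\,|\sin(\theta_j-\arg Y)|\le\pi n,\qquad\alpha|Y|\cos(\theta_j-\arg Y)\ge-n .$$
So $\theta_j$ is within $0.02$ of $\arg Y$, and all of $\theta_1,\dots,\theta_{n-1}$ lie in $[-\tfrac12,\tfrac12]$.

*Step 2: a suboptimal minimum splits these angles equally.*

Let $I$ be the smallest arc containing them. Suppose the antipode of $\theta_n$ is outside $I$. Then all $n$ angles have representatives whose pairwise differences lie in $(-\pi,\pi)$. Equation (8) at the largest angle forces all of them to be equal, so $\theta$ is the ground truth.

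Otherwise, rotate so that $\theta_n=\pi$. Then $\theta_1,\dots,\theta_{n-1}$ lie in $[-1,1]$, are nonzero, and take both signs. Put $s_i=\operatorname{sign}\theta_i$ and $\sigma=\sum_{i<n}s_i$.

Equation (8) for pose $n$ reads $\sum_{i<n}\theta_i=\pi\sigma$. For $j<n$ it then becomes
$$n\theta_j+\sum_{i<n}a_{ij}\sin(\theta_j-\theta_i)=\pi(s_j+\sigma). \tag{10}$$
At the largest $\theta_j$ the left side is positive, so $\sigma>-1$. At the smallest it is negative, so $\sigma<1$. Hence $\sigma=0$ and $\sum_{i<n}\theta_i=0$. For even $n$ this is impossible, because $\sigma$ is a sum of an odd number of signs.

*Step 3: an equal split is also impossible on the map chosen for odd $n$.*

Subtract the equations (10) at the two ends of $I$, and use $\sin u+\sin v\ge\sin(u+v)$ for $u,v\in[0,1]$. This gives $\alpha(n-1)\sin|I|\le2\pi$, so $|I|\le10/(\alpha n)$.

For $N<j<n$, equation (10) now gives
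$$\big|\,(n+\alpha(n-1))\theta_j-\pi s_j\,\big|\le\alpha n|I|^3/6<1/n .$$
There is an odd number of such $j$, so their signs cannot cancel. Summing over them,
$$\Big|\sum_{i\le N}\theta_i\Big|=\Big|\sum_{N<j<n}\theta_j\Big|\ge\frac{\pi-1}{2\alpha n}>\frac1{\alpha n}.$$

Next subtract the equations (10) for the largest and smallest of $\theta_1,\dots,\theta_N$. The terms with $i>N$ contribute nonnegatively, because sine increases on $[-1,1]$. So $\beta N\sin|J|\le2\pi$, and
$$N|J|\le8/\beta<1/(\alpha n).$$
If the first $N$ angles took both signs, their sum would have modulus at most $N|J|$, contradicting the last two displays. They therefore share a sign. Since $N>(n-1)/2$, this contradicts $\sigma=0$. ∎

**Proof of Theorem 3.** In this proof, constants may depend on $c$. Use Proposition 3 with $\alpha=c$, $\beta=1000$ and $t=\lceil4000/c\rceil$, so that $D^2\le cn$.

Normalize a local minimum as in Proposition 4, and take $\theta_j\in[0,2\pi)$ for $j>N$. For $i<j$, define integers $k_{ij}$ by
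$$|\theta_j-\theta_i-2\pi k_{ij}|<\pi .$$
For fixed $(k_{ij})$, these inequalities and the bounds $|\theta_i|\le0.02$ for $i\le N$ define a convex set. On it, every coefficient in (9) is positive, since $\alpha<1$. Each array $(k_{ij})$ therefore accounts for at most one local minimum.

It remains to count the arrays. Entries with $i,j\le N$ vanish. Entries with $i,j>N$ allow $O(1)$ choices in total. For $i\le N<j$, the entry $k_{ij}$ is the indicator that $i$ belongs to
$$V_j=\{i\le N:\theta_i<\theta_j-\pi\}.$$

If $V_j$ is neither empty nor full, then $\theta_j-\pi\in J$. Each term of (8) with $i\le N$ is then $-\pi+O(1/n)$ for $i\in V_j$, and $\pi+O(1/n)$ otherwise. Hence $|V_j|=N/2+O(1)$. The sets $V_j$ are nested, so any two sets of this kind differ in $O(1)$ elements. There are therefore at most $2^Nn^{O(1)}$ arrays. ∎

The last proposition is a standard fact about Procrustes problems (cf. [9] for the rotation part). We include a proof for completeness.

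**Proposition 5.** *Let $h$ be a positive linear combination of functions $X\mapsto E_j(X,Y)$ on $SE(d)$, with various $j$ and $Y$. Every second-order critical point of $h$ is a global minimum.*

*Proof.* Write $Xq=Uq+b$ and complete the square in $b$. This gives
$$h=\gamma|b+U\bar q-\bar p|^2-\operatorname{tr}(U^\top A)+\text{const}$$
for some $\gamma>0$, fixed vectors $\bar q,\bar p$ and a fixed matrix $A$. Use $b'=b+U\bar q-\bar p$ as a coordinate in place of $b$.

At a critical point, $b'=0$ and $H=U^\top A$ is symmetric. The second-order condition for a rotation in one plane says that $\operatorname{tr}(\Pi H)\ge0$, where $\Pi$ is the orthogonal projector onto that plane.

For any $V\in SO(d)$, the normal form of a rotation writes $I-(V+V^\top)/2$ as a nonnegative combination of such projectors. Hence $\operatorname{tr}(V^\top H)\le\operatorname{tr}H$, so no rotation $UV$ has lower cost than $U$. ∎

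**Proof of Theorem 4.** Let $(X_1,\dots,X_n)$ be a second-order critical point of (4). By invariance, it remains one when pose 1 is allowed to move. We show by induction that all $X_i$ are equal.

Suppose $X_1=\dots=X_{j-1}=X$, where $j\ge2$. Put $Y=X_j$ and $h(Z)=\sum_{k>j}E_k(Z,X_k)$.

First move poses $1,\dots,j-1$ together to a common value $Z$. Up to a constant, the cost is $(j-1)[E_j(Z,Y)+h(Z)]$, and $Z=X$ is a second-order critical point of it. By Proposition 5, $X$ is a global minimum. Comparing with $Z=Y$ gives
$$E_j(X,Y)+h(X)\le h(Y).$$

Next move only pose $j$ to $Z$. Up to a constant, the cost is $(j-1)E_j(X,Z)+h(Z)$, and likewise $Z=Y$ is a global minimum. Comparing with $Z=X$ gives
$$(j-1)E_j(X,Y)+h(Y)\le h(X).$$

Adding the two inequalities yields $jE_j(X,Y)\le0$, so $X=Y$. Hence all $X_i$ agree, and the point is the ground truth up to a rigid motion.

For the statement about noise, fix pose 1. The Hessian at the ground truth is positive definite: the terms $E_j(X_1,X_j)$ together contribute a positive definite form, and the other terms contribute positive semidefinite ones. By the implicit function theorem, a fixed neighbourhood of the ground truth contains exactly one critical point for all sufficiently small noise.

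Suppose that second-order critical points existed outside this neighbourhood for a sequence of noises tending to zero. Their positions solve the linear normal equations, so they are bounded. A subsequence would then converge to a second-order critical point of the noise-free cost other than the ground truth, which is impossible. Finally, a global minimum exists because $G$ is coercive in the positions, so it is the unique second-order critical point. ∎

## References

[1] F. H. Kong, J. Zhao, L. Zhao and S. Huang, "Analysis of minima for geodesic and chordal cost for a minimal 2-D pose-graph SLAM problem," *IEEE Robot. Autom. Lett.* 5(2), 323–330, 2020. arXiv:1911.05734.

[2] H. Wang, S. Huang, G. Yang and G. Dissanayake, "Comparison of two different objective functions in 2D point feature SLAM," *Automatica* 97, 172–181, 2018.

[3] L. Carlone and A. Censi, "From angular manifolds to the integer lattice: Guaranteed orientation estimation with application to pose graph optimization," *IEEE Trans. Robot.* 30(2), 2014.

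[4] S. Jafarpour, E. Y. Huang, K. D. Smith and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," arXiv:1901.11189.

[5] K. Wilson and D. Bindel, "On the distribution of minima in intrinsic-metric rotation averaging," *Proc. CVPR*, 2020.

[6] D. M. Rosen, L. Carlone, A. S. Bandeira and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robot. Res.* 38, 2019.

[7] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," arXiv:2307.02941.

[8] S. Ding, R. Chen, M. Cao and Z. Yang, "Global optimality of pose graph optimization," arXiv:2610.14655.

[9] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.* 48(1), 56–76, 2009.

[10] H. Wu and U. Brandes, "Global synchronization beyond dense graphs: The case of threshold graphs," arXiv:2511.12646.

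[11] H. Wu, "Simple cuts, simple landscapes: Global synchronization and rank-width-one matrices," arXiv:2610.38670.

[12] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye, "Statistical ranking and combinatorial Hodge theory," *Math. Program.* 127, 2011.

[13] R. Merris, "Degree maximal graphs are Laplacian integral," *Linear Algebra Appl.* 199, 1994.

[14] T. Hotz and S. Huckemann, "Intrinsic means on the circle: Uniqueness, locus and asymptotics," arXiv:1108.2141.

[15] S. Ling, R. Xu and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," arXiv:1809.11083.
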